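# Tight Security Bounds for Aggregation from a Fixed Number of Anonymous Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ parties hold elements of an abelian group of order $q$, and that each sends $m$ anonymous messages from which an analyzer must recover the sum. The *leakage* of such a protocol is the largest statistical distance between the transcripts of two inputs with equal sums. Ghazi, Manurangsi, Pagh and Velingker (EUROCRYPT 2020) proved that it is at least $(10nm)^{-5m}$.

We show that for every fixed $m\ge2$ the least possible leakage is
$$\Theta_m\Big(\min\big\{1,\sqrt{q/n^{m-2}}\big\}\Big).$$
Our contribution is the lower bound, which matches the split and mix protocol of Ishai et al. It holds for one-round private-coin protocols with messages of any length, provided that they are perfectly correct, or use a common encoder and err with probability at most $1/3$. For $q=n^\alpha$ and leakage $n^{-\beta}$, with constants $\alpha\ge0$ and $\beta>0$ such that $\alpha+2\beta\notin\mathbb Z$, the optimal number of messages is therefore exactly $\lceil\alpha+2\beta\rceil+2$ for large $n$.

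For perfectly correct protocols and fixed $m$, we also prove a strong converse at $q=n^{m-2}$, and we show that public coins combined with party-dependent encoders save exactly one message. Finally, for common encoders we extend the lower bound to sums of integers from $\{0,\dots,q-1\}$ whenever $m\le q-2$. This range cannot be enlarged, since $q-1$ messages give perfect security.

## 1 Introduction

We consider one-round secure aggregation in the *anonymized model* of Ishai, Kushilevitz, Ostrovsky and Sahai [8], also called the *shuffled model*. Each of $n$ parties encodes an element of an abelian group $\mathbb G$ of order $q$ as $m$ messages. An analyzer sees only the multiset of all $nm$ messages and outputs the sum of the inputs. The protocol is *$\sigma$-secure* if its leakage $\delta$ is at most $2^{-\sigma}$.

The standard solution is *split and mix* [8], in which every party sends $m$ random additive shares of its input. Ghazi, Manurangsi, Pagh and Velingker [7] showed that $O(1+(\sigma+\log q)/\log n)$ shares suffice. Independently, Balle, Bell, Gascón and Nissim [2,3] obtained the explicit bound
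$$m=\left\lceil\frac{2\sigma+\log q}{\log n-\log e}+2\right\rceil \tag{1}$$
for $n\ge19$, $\sigma\ge 1$ and $m\ge4$. Logarithms are to base 2.

For perfectly correct protocols with a common encoder and $n>2$, Ghazi et al. also proved
$$\delta\ge1-\frac{n^{nm}}{q^{n-1}}\qquad\text{and}\qquad\delta\ge(10nm)^{-5m}. \tag{2}$$

The regime of most interest has $q$ and $2^\sigma$ polynomial in $n$. There $m$ is a constant, and (1) and (2) leave its value open. For example, take $q\approx n^{3/2}$, the size used for differentially private summation in [7], and ask for leakage $n^{-2}$. For large $n$, (1) uses eight messages, while (2) only rules out one. We show that eight are necessary.

### 1.1 Our Results

Throughout, $n,m,q\ge2$ and
$$\Lambda_m=\min\big\{1,\sqrt{q/n^{m-2}}\big\}.$$
Protocols have one round and use only private coins, unless stated otherwise. Different parties may use different encoders.

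**Lower bound.** Our main result replaces the two bounds in (2) by a single bound involving both the group size and the number of parties.

**Theorem 1 (Lower bound on leakage).** *Consider an $m$-message aggregation protocol for $n$ parties over an abelian group of order $q$. Suppose that it is perfectly correct, or that it has a common encoder and error at most $1/3$. Then its leakage is at least $m^{-23m}\Lambda_m$.*

Split and mix has leakage at most $2e^{(m-2)/2}\Lambda_m$ (Proposition 1 below). So for fixed $m$, none of these protocols improves on it by more than a constant factor.

**Corollary for the number of messages.** Let $m^*$ be the least number of messages in a $\sigma$-secure, perfectly correct protocol with a common encoder. This is the model of [7].

**Corollary 1 (Message complexity).** *Let $n\to\infty$.*

*(a) Let $q=n^{\alpha+o(1)}$ and $2^{-\sigma}=n^{-\beta+o(1)}$, where $\alpha\ge0$ and $\beta>0$ are constants and $\alpha+2\beta\notin\mathbb Z$. Then $m^*=\lceil\alpha+2\beta\rceil+2$ for all large $n$.*

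*(b) If $\sigma\ge1$ and $\omega(\log n)\le\sigma+\log q\le n^{o(1)}$, then $m^*=(1+o(1))\frac{2\sigma+\log q}{\log n}$.*

Thus the factor 2 in front of $\sigma$, the addition of $\log q$ to it, and the two extra messages in (1) are all unavoidable.

**Strong converse.** For fixed $m$, the leakage of split and mix vanishes when $q=o(n^{m-2})$. Above this threshold, some inputs with equal sums are almost perfectly distinguishable. The first bound in (2) gives this conclusion only when $q$ exceeds roughly $n^m$.

**Theorem 2 (Strong converse).** *Fix $m\ge2$. If $n\to\infty$ and $q/n^{m-2}\to\infty$, then every perfectly correct $m$-message protocol has leakage $1-o(1)$.*

**Public coins.** By Theorem 1, party-dependent encoders alone do not save a message in a perfectly correct protocol. Together with public coins they save exactly one.

**Theorem 3 (Public coins).** *Among perfectly correct $m$-message protocols with public coins and party-dependent encoders, the least possible leakage is $\Theta_m(\Lambda_{m+1})$.*

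**Sums of integers.** In applications, the inputs are often bounded integers and there is no wrap-around. The second bound in (2) is then false. If $m\ge q-1$, a party with input $x$ can send $x$ ones and $m-x$ zeros, and the transcript is a function of the sum. We show that the lower bound returns as soon as this unary encoding no longer fits.

**Theorem 4 (Integer sums).** *Consider summation over $\mathbb Z$ of inputs in $\{0,\dots,q-1\}$, by an $m$-message protocol with a common encoder and error at most $1/3$. If $q\ge m+2$, its leakage is at least $m^{-42m^2}\Lambda_m$. If $q\ge2m+1$, its leakage is at least $m^{-54m}\Lambda_m$.*

Split and mix modulo $nq$ attains leakage $O_m(\Lambda_m)$ with $m+1$ messages. For fixed $m$, Theorem 4 is therefore tight to within one message.

### 1.2 Applications and Related Work

| Reference | Type | Messages per party |
|---|---|---|
| Ishai et al. [8] | upper bound | $O(\log n)$ |
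| Ghazi et al. [7] | upper bound | $O(1+\alpha+\beta)$ |
| Balle et al. [2,3] | upper bound | $\max\{4,\lceil\alpha+2\beta\rceil+2\}$ |
| Ghazi et al. [7] | lower bound | $\max\{\alpha,\beta/5\}$ |
| *This work (Corollary 1)* | exact | $\lceil\alpha+2\beta\rceil+2$ |

**Fig. 1.** Bounds for $q=n^\alpha$ and leakage $n^{-\beta}$, under the assumptions of Corollary 1(a).

**Differential privacy.** Secure aggregation yields differentially private summation through a black-box reduction [3,7]. Our bounds limit what a better secure aggregation protocol could gain in that reduction. They do not apply to private protocols that reveal more than the sum, such as that of [6].

**Computational security.** Gascón et al. [5] reduce the cost of aggregation under computational assumptions. Our results concern statistical security.

**Techniques.** The distinguisher of [7] examines one random tuple of at most $m$ messages. Enumerating all $m$-tuples of a transcript is also a known attack; see for instance Asi et al. [1]. Our task is to control the fluctuations of a statistic that involves all these tuples, for an arbitrary encoder.

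A transcript distribution is a product of homogeneous polynomials, so this task is related to the dimension-free product inequalities of Beauzamy, Bombieri, Enflo and Montgomery [4], although we do not use them. From classical harmonic analysis we borrow Riesz products, and the idea of replacing a polynomial by a bounded function with nearly the same coefficients.

### 1.3 The Split and Mix Protocol

On input $x$, a party sends $m$ uniformly random elements of $\mathbb G$ conditioned on having sum $x$. The analyzer adds up all messages.

**Proposition 1.** *For $m\ge3$, split and mix has leakage at most $2\sqrt{q(e/n)^{m-2}}$.*

For $m\ge4$ and $n\ge19$ this follows from Balle et al. [2]. Appendix A gives their argument with a counting step that also covers the remaining cases.

### 1.4 Overview of Proofs

**Where the bound comes from.** Call a multiset of $m$ messages a *bundle*. A transcript contains about $n^m$ bundles, and for a typical $a\in\mathbb G$ at most about $n^m/q$ of them encode $a$. Giving the parties input $a$ plants $n$ such bundles. If the count behaved like a sum of independent variables, the resulting advantage would be about $n/\sqrt{n^m/q}$, which is $\Lambda_m$ when it is below 1.

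This heuristic has three gaps. Bundles assembled from several parties may cancel the planted ones. The variance of the count may be much larger than its mean. Finally, a variance bound would only give leakage of order $\Lambda_m^2$.

**Random angles.** We merge $2m$ batches of messages, in which the inputs alternate between $a$ and a uniform value. Each message of batch $j$ receives a random angle biased towards $\pi j/m$. We then count the bundles that encode $a$, weighting each by the cosine of its total angle. By rotational symmetry, every bundle assembled from several parties has mean zero, and the variance is at most a constant times the number of terms. This closes the first two gaps, whatever the encoder is.

**A bounded test.** For the third gap, we apply the arctangent to a weighted count. Integration by parts gives a main term and an error term. The error is at most a fraction of the main term for *another* choice of weights. Choosing the best weights absorbs it.

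**Integers.** We compare inputs drawn from the even and odd halves of a binomial distribution on $m+2$ points. Their sums are $O_m(n^{-(m-1)/2})$-close, while the transcripts must be $\Omega_m(n^{-(m-2)/2})$-far.

**Organization of the rest of the paper.** Section 2 fixes notation. Section 3 proves Theorem 1, and Section 4 proves Theorems 2–4. Proposition 1 and Corollary 1 are proved in the appendices.

## 2 Preliminaries

### 2.1 Protocols

Messages come from an arbitrary finite alphabet. On input $x$, party $i$ independently sends a bundle drawn from a distribution $\mathcal E_{i,x}$. Parties that send fewer than $m$ messages can pad with a dummy symbol. The protocol has a *common encoder* if $\mathcal E_{i,x}$ does not depend on $i$.

The *error* of a protocol is the maximum, over inputs, of the probability that the analyzer does not output the sum. The protocol is *perfectly correct* if its error is zero.

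### 2.2 Distributions and Security

For distributions $P,Q$ on multisets, $P*Q$ is the law of the union, with multiplicities, of independent samples. For a family $(P_i)$, we write $P_J$ for the $*$-product over $i\in J$. The transcript on input $\mathbf x$ has law
$$\mathcal S_{\mathbf x}=\mathcal E_{1,x_1}*\cdots*\mathcal E_{n,x_n}.$$

Let $\mathrm{SD}$ denote statistical distance and let $\Sigma\mathbf x=\sum_ix_i$. The *leakage* is
$$\delta=\max\{\mathrm{SD}(\mathcal S_{\mathbf x},\mathcal S_{\mathbf x'}):\Sigma\mathbf x=\Sigma\mathbf x'\}.$$
In a *public-coin* protocol, the encoders and the analyzer also depend on a random string that is independent of the inputs. The distance inside the maximum is then averaged over this string.

Coupling the sums optimally gives the following.

**Observation 1.** *For random input vectors $X,X'$, the two transcripts are at distance at most $\delta+\mathrm{SD}(\Sigma X,\Sigma X')$.*

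### 2.3 Labeling Bundles

Correctness enters our lower bounds only through the next lemma.

**Lemma 1.** *(a) For a protocol with a common encoder and error at most $1/3$, there is a random map $\ell$ on bundles such that, for every input $x$, an independent encoding $Y$ of $x$ satisfies $\Pr[\ell(Y)=x]\ge2/3$.*

*(b) For a perfectly correct protocol over $\mathbb G$, there are a map $\ell$ from bundles to $\mathbb G$ and $r_1,\dots,r_n\in\mathbb G$ such that $x=\ell(y)+r_i$ whenever $y$ is in the support of $\mathcal E_{i,x}$.*

*Proof.* For (a), run the analyzer on the given bundle together with $n-1$ random encodings of zero.

For (b), form a bipartite graph on parties and bundles. Join $i$ to $y$ if $y$ is in the support of some $\mathcal E_{i,x}$. By correctness this $x$ is unique; call it $x(i,y)$.

Take a simple cycle $i_1,y_1,\dots,i_t,y_t$ and put $y_0=y_t$. The transcript is the same whether each $i_c$ sends $y_c$ or each $i_c$ sends $y_{c-1}$, the other parties being fixed. Hence $\sum_cx(i_c,y_c)=\sum_cx(i_c,y_{c-1})$. Now solve $x(i,y)=\ell(y)+r_i$ along a spanning forest. The cycle identity extends this equation to every other edge. ∎

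## 3 Proof of Theorem 1

We deduce Theorem 1 from a statement about arbitrary distributions on bundles.

**Definition 1.** An *instance* consists of distributions $P_1,Q_1,\dots,P_k,Q_k$ and $D_1,\dots,D_n$ on bundles, for which there is a function $\tau$ with values in $\{\pm1\}$ satisfying
$$\tau(y)\big(P_i(y)-Q_i(y)\big)\ge0\qquad\text{for all }i,y. \tag{3}$$
Put $D=D_{[n]}$. The *gap* of the instance is
$$\varepsilon=\max_{J\subseteq[k]}\mathrm{SD}(P_J*D,\;Q_J*D).$$
Its *pool* $W$ is the union of independent bundles $Y_i\sim(P_i+Q_i)/2$, for $i\in[k]$, and $2m$ independent samples from $D$.

Condition (3) is automatic when the pairs $(P_i,Q_i)$ are all the same. Define the random variables
$$b_i=\frac{P_i(Y_i)-Q_i(Y_i)}{P_i(Y_i)+Q_i(Y_i)}\in[-1,1].$$
For a set $S$ of bundles, let $Z_S=\sum_{i:Y_i\in S}|b_i|$. Let $N_S(W)$ count the sets of $m$ positions of $W$ whose messages form a bundle in $S$.

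**Theorem 5.** *For every instance and every set $S$ of bundles, with the convention $0/0=0$,*
$$\varepsilon\ge m^{-15m}\;\mathbb E\min\Big\{1,\frac{Z_S}{\sqrt{N_S(W)}}\Big\}.$$

Subsection 3.1 derives Theorem 1 from Theorem 5. Subsections 3.2–3.4 prove Theorem 5.

### 3.1 Bounding Leakage via Disjoint Sets of Bundles

**Lemma 2.** *For each $a$ in a finite set $A$, take an instance with $k$ pairs $(P_{a,i},Q_{a,i})$ and a set $S_a$ of bundles. Suppose that the $S_a$ are pairwise disjoint and that:*

*(i) the average of $P_{a,i}(S_a)-Q_{a,i}(S_a)$ over $a$ and $i$ is at least $1/6$;*

*(ii) there is a random multiset $W^*$ of at most $3m^2n$ messages such that each pool, possibly after adding messages to it, is within distance $1/36$ of $W^*$.*

*Then some instance has gap at least $m^{-22m}\min\{1,k\sqrt{|A|/n^m}\}$.*

*Proof.* Choose $a$ uniformly, and write $Z=Z_{S_a}$ and $N=N_{S_a}(W)$ for its instance. By disjointness,
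$$\sum_aN_{S_a}(W^*)\le\binom{3m^2n}{m}\le(9mn)^m. \tag{4}$$
Put $V=36(9mn)^m/|A|$. Adding messages cannot decrease $N$. Hence Markov's inequality and (ii) give $\Pr[N>V]\le1/18$.

Next, $0\le Z\le k$, and by (i),
$$\mathbb EZ=\frac12\,\mathbb E_a\sum_i\sum_{y\in S_a}|P_{a,i}(y)-Q_{a,i}(y)|\ge\frac k{12}.$$
When $N\le V$ we have $\min\{1,Z/\sqrt N\}\ge(Z/k)\min\{1,k/\sqrt V\}$. Therefore
$$\mathbb E\min\{1,Z/\sqrt N\}\ge\Big(\frac1{12}-\frac1{18}\Big)\min\{1,k/\sqrt V\}.$$
The lemma follows from Theorem 5 and the inequality $216(9m)^{m/2}\le m^{7m}$. ∎

*Proof of Theorem 1.* We may assume $\delta\le1/36$. For a perfectly correct protocol, take $\ell$ and $r_i$ from Lemma 1(b). Otherwise put $r_i=0$, and fix a map $\ell$ from Lemma 1(a) that succeeds with probability at least $2/3$ on a uniform input.

Let $k=n-1$, and let $D_i$ be the law of party $i$'s bundle on a uniform input. For $a\in\mathbb G$ set
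$$P_{a,i}=\mathcal E_{i,a+r_i},\qquad Q_{a,i}=D_i,\qquad S_a=\ell^{-1}(a). \tag{5}$$
Condition (3) is automatic for a common encoder. In the perfectly correct case, $P_{a,i}$ equals $qD_i$ on $S_a$ and vanishes elsewhere, so (3) holds as well.

For $J\subseteq[k]$, the distributions $P_{a,J}*D_{[n]\setminus J}$ and $D$ are transcripts of random inputs. Both sums are uniform, because the input of party $n$ is uniform. By Observation 1 their distance is at most $\delta$. Taking the product of each with $D_J$ shows that every instance has gap at most $\delta$.

The average in (i) is at least $2/3-1/q\ge1/6$. For (ii), the pool is a mixture of the distributions $P_{a,J}*D_{[k]\setminus J}*D^{*2m}$. Each of them is within $\delta$ of
$$W^*\sim D_{[k]}*D^{*2m},$$
which has at most $3m^2n$ messages. Since $k\ge n/2$, Lemma 2 gives $\delta\ge\frac12m^{-22m}\Lambda_m\ge m^{-23m}\Lambda_m$. ∎

### 3.2 Attaching Random Angles to Messages

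Fix an instance. Angles lie in $\mathbb R/2\pi\mathbb Z$, and densities are taken with respect to the uniform probability measure. For $s\in\{1,-1\}$, define an experiment $\mathcal X_s$ as follows.

1. Each $i\in[k]$ picks a uniform *batch* $j_i\in\{0,\dots,2m-1\}$. It adds to that batch a bundle $Y_i$, drawn from $P_i$ if $s(-1)^{j_i}=1$ and from $Q_i$ otherwise.
2. Each batch also receives one independent bundle from each of $D_1,\dots,D_n$.
3. Each message in batch $j$ receives an independent angle with density $1+\cos(\phi-\pi j/m)$.
4. All pairs (message, angle) are output in uniformly random order.

Write the output as $(W_u,\phi_u)_{u\in[M]}$, and put $\phi(B)=\sum_{u\in B}\phi_u$.

Given $j_1,\dots,j_k$, the batches are independent, and changing $s$ moves the law of each batch by at most $\varepsilon$. Hence
$$\mathrm{SD}(\mathcal X_1,\mathcal X_{-1})\le2m\varepsilon. \tag{6}$$

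Let $f_i\subseteq[M]$ be the set of positions occupied by $Y_i$. For $l\in[n]$, the $2m$ bundles drawn from $D_l$ occupy a set of $2m^2$ positions, which we call a *background block*. The sets $f_i$ and the background blocks are the *blocks*. The *layout* consists of the list $W$ together with these indexed blocks.

Call a law of angles *invariant* if it is unchanged when $\pi/m$ is added to all the angles.

**Lemma 3.** *The law of the layout does not depend on $s$, and $(Y_1,\dots,Y_k,W)$ is distributed as in Definition 1. Given the layout:*

*(a) the angle vectors of different blocks are independent;*

*(b) on a background block, their law is invariant and does not depend on $s$;*

*(c) on $f_i$, their density is*
$$w+s\,b_i\,2^{1-m}\cos\phi(f_i), \tag{7}$$
*where $w$ is a fixed invariant density.*

*Proof.* We have
$$\Pr[j_i=j,\;Y_i=y]=\frac1{4m}\Big(P_i(y)+Q_i(y)+s(-1)^j\big(P_i(y)-Q_i(y)\big)\Big).$$
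Summing over $j$ proves the first sentence.

Step 4 can be carried out by ordering each block at random and then assigning position sets to the blocks, independently of their contents. The blocks are generated independently, which gives (a).

The $2m$ bundles in a background block are i.i.d. Shifting their batch numbers cyclically shows that the joint law of its messages and angles is preserved by adding $\pi/m$ to every angle. This gives (b).

Given $Y_i$, batch $j$ has probability $(1+sb_i(-1)^j)/2m$. So the density on $f_i$ is
$$\frac1{2m}\sum_{j=0}^{2m-1}\big(1+sb_i(-1)^j\big)\prod_{u\in f_i}\big(1+\cos(\phi_u-\theta_j)\big),\qquad\theta_j=\frac{\pi j}m.$$
The part not involving $s$ is an invariant density $w$. The product is a trigonometric polynomial of degree $m$ in $\theta_j$. Averaging it against $(-1)^j=e^{\mathrm im\theta_j}$ keeps only the frequencies $\pm m$, whose coefficients are $2^{-m}e^{\mp\mathrm i\phi(f_i)}$. This proves (7). ∎

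Now fix a layout. For every real $s\in[-1,1]$, formula (7) is still a probability density. Let $\mathbb E_s$ denote expectation over the resulting product law of all angles. Let $\mathbb E_{s,i}$ be the same, except that the angles on $f_i$ are independent and uniform.

Under an invariant law, $\mathbb Ee^{\mathrm i\phi(B)}=0$ for $1\le|B|\le m$, because the rotation multiplies this mean by $e^{\mathrm i\pi|B|/m}\ne1$. Together with (7), this shows that for every subset $B$ of a block with $1\le|B|\le m$,
$$\mathbb E_s\,e^{\mathrm i\phi(B)}=\begin{cases}s\,b_i2^{-m}&\text{if }B=f_i\text{ for some }i,\\0&\text{otherwise.}\end{cases} \tag{8}$$
By independence, (8) also holds for sets of size $m$ that meet several blocks. Under $\mathbb E_{s,i}$ the same formula holds with $b_i$ replaced by zero.

### 3.3 Bounding Moments

We use one result from the literature.

**Fact 1 (Rio [9, Proposition 2.1]).** *Let $p\ge2$, and let $U,V\in L^p$ be real random variables with $\mathbb E[V\mid U]=0$. Then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$.*

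From now on $K=m^{3m}$, and $f$ ranges over the $m$-element subsets of $[M]$.

**Lemma 4.** *Let $T=\sum_fc_f\cos(\phi(f)+\gamma)$, where $c_f$ and $\gamma$ are real. Under any of the laws $\mathbb E_s$ and $\mathbb E_{s,i}$,*
$$\|T-\mathbb ET\|_m\le K\Big(\sum_fc_f^2\Big)^{1/2}.$$

*Proof.* Suppose that for each set $J$ of blocks, $T_J$ is a bounded function of the blocks in $J$ that vanishes on integrating out any one of them. We claim that
$$\Big\|\sum_JT_J\Big\|_m^2\le\sum_J(m-1)^{|J|}\|T_J\|_\infty^2. \tag{9}$$
This follows by induction on the number of blocks. Let $V$ collect the terms that involve the last block, and let $U$ collect the rest. Apply Fact 1. Then apply the induction hypothesis to $U$, and to $V$ for each fixed value of the last block.

Take $T_J$ to be the sum of the centered terms of $T$ for which $f$ meets exactly the blocks in $J$. It has the required property: by centering if $|J|=1$, and by (8) if $|J|\ge2$.

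Only sets $J$ with $|J|\le m$ occur, and each has at most $(2m^3)^m$ terms. By Cauchy–Schwarz, $\|T_J\|_\infty^2$ is at most $4(2m^3)^m$ times the sum of the corresponding $c_f^2$. Substitute this in (9) and use $4(2m^4)^m\le K^2$. ∎

### 3.4 From Moments to a Bounded Test

A *weight* is a nonnegative function $h$ on the sets $f$ with $\sum_fh(f)^2\le1$. Write $\tau(f)$ for the value of $\tau$ on the bundle at positions $f$. Put $\lambda=1/(16K^3)$ and
$$R_h=\sum_f\tau(f)h(f)\cos\phi(f),\qquad F_h=\arctan(\lambda R_h).$$
Given $h$, these depend only on the output of the experiment. We also need two quantities that depend on the layout:
$$\mu(h)=2^{-m}\sum_i|b_i|\,h(f_i),\qquad\bar\mu(h)=\min\{1,\mu(h)\}.$$
By (3), $\tau(f_i)b_i=|b_i|$. So (8) gives $\mathbb E_sR_h=s\mu(h)$.

The error caused by the arctangent will be described by a second weight. Define
$$d(B)=\Big(\sum_{f\supseteq B}h(f)^2\Big)^{1/2},\qquad h^\sharp(f)=\frac1K\sum_\Pi\prod_{B\in\Pi}d(B),$$
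where $\Pi$ ranges over the partitions of $f$ into at least two nonempty parts.

**Lemma 5.** *If $h$ is a weight, then so is $h^\sharp$.*

*Proof.* List each $f$ in increasing order, so that its partitions correspond to those of $[m]$. There are at most $m^m$ of these. Fix one, with part sizes $m_1,\dots,m_t$. The parts of $f$ determine $f$, so the squared $\ell_2$ norm of the corresponding product is at most
$$\prod_{c=1}^t\sum_{|B|=m_c}d(B)^2\le\prod_{c=1}^t\binom m{m_c}\le m^m.$$
By the triangle inequality, $\|h^\sharp\|_2\le m^{3m/2}/K\le1$. ∎

**Lemma 6.** *For every layout and every weight $h$,*
$$\mathbb E_1F_h-\mathbb E_{-1}F_h\ge\frac{3\lambda}4\bar\mu(h)-\frac\lambda4\bar\mu(h^\sharp).$$

*Proof.* Write $g=\arctan$, $R=R_h$ and $\Phi(s)=\mathbb E_sF_h$. We use the elementary bounds $g'(z)\ge1-|z|$ and $|g^{(t)}|\le(t-1)!$ for $t\ge1$.

**Case I: $\mu(h)>1$ or $\mu(h^\sharp)>1$.** By Lemma 4, the variance of $R$ is at most $K^2$. Taylor expansion about its mean gives $|\Phi(s)-g(\lambda s\mu(h))|\le\lambda^2K^2/2$. Hence
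$$\Phi(1)-\Phi(-1)\ge2g(\lambda\mu(h))-\lambda^2K^2\ge\lambda\bar\mu(h)-\frac\lambda4.$$
This suffices, since $\bar\mu(h)+\bar\mu(h^\sharp)\ge1$.

**Case II: $\mu(h)\le1$ and $\mu(h^\sharp)\le1$.** Let $\partial_B$ differentiate once in each angle $\phi_u$ with $u\in B$. Differentiate the product of the densities (7) in $s$, and then integrate by parts in the $m$ angles of $f_i$. This gives
$$\begin{aligned}\Phi'(s)&=2^{1-m}\sum_ib_i\,\mathbb E_{s,i}\big[\cos\phi(f_i)\,F_h\big]\\&=2^{1-m}\sum_ib_i\,\mathbb E_{s,i}\big[\cos\big(\phi(f_i)+\tfrac{m\pi}2\big)\,\partial_{f_i}F_h\big].\end{aligned} \tag{10}$$
By the chain rule, with $\Pi$ now ranging over all partitions of $f_i$,
$$\partial_{f_i}F_h=\sum_\Pi\lambda^{|\Pi|}g^{(|\Pi|)}(\lambda R)\prod_{B\in\Pi}\partial_BR,$$
where
$$\partial_BR=\sum_{f\supseteq B}\tau(f)h(f)\cos\big(\phi(f)+\tfrac{|B|\pi}2\big).$$

The partition with one part contributes to the $i$-th term of (10) the amount
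$$2^{1-m}\lambda\,|b_i|\,h(f_i)\;\mathbb E_{s,i}\big[g'(\lambda R)\cos^2\big(\phi(f_i)+\tfrac{m\pi}2\big)\big].$$
By (8) and Lemma 4, $\mathbb E_{s,i}|R|\le\mu(h)+K\le2K$. So the last expectation is at least $\frac12-2\lambda K\ge\frac14$. Summed over $i$, these contributions are at least $\lambda\mu(h)/2$.

Now take a partition with $t\ge2$ parts. Each $\partial_BR$ has mean zero under $\mathbb E_{s,i}$, because each of its terms contains an independent uniform angle. Lemma 4 gives $\|\partial_BR\|_m\le Kd(B)$. Since $t\le m$, Hölder's inequality bounds this partition's share of the expectation in (10), in absolute value, by
$$(t-1)!\,(\lambda K)^t\prod_{B\in\Pi}d(B)\le(\lambda K)^2\prod_{B\in\Pi}d(B).$$
Here we used $(t-1)!\le m^{t-2}$ and $m\lambda K\le1$. Summed over all such partitions and all $i$, the contribution to (10) has absolute value at most $2\lambda^2K^3\mu(h^\sharp)=\lambda\mu(h^\sharp)/8$.

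Thus $\Phi'(s)\ge\frac\lambda2\mu(h)-\frac\lambda8\mu(h^\sharp)$. Integrating over $[-1,1]$ completes the proof. ∎

**Putting things together.**

*Proof of Theorem 5.* For each list $W$, choose a weight $h$ that maximizes
$$\Psi_W(h)=\mathbb E[\bar\mu(h)\mid W],$$
where the expectation is over the layout. A maximizer exists by compactness. It depends only on $W$, so $F_h$ is a function of the output, with values in $(-\pi/2,\pi/2)$.

By Lemma 5, $\Psi_W(h^\sharp)\le\Psi_W(h)$. Averaging Lemma 6 over layouts and using (6), we obtain
$$2\pi m\varepsilon\ge\frac\lambda2\,\mathbb E\,\Psi_W(h).$$
If $N_S(W)>0$, one possible weight equals $N_S(W)^{-1/2}$ on the sets $f$ that carry a bundle in $S$, and zero elsewhere. Therefore
$$\mathbb E\,\Psi_W(h)\ge2^{-m}\,\mathbb E\min\big\{1,Z_S/\sqrt{N_S(W)}\big\}.$$
The theorem follows, since $64\pi m2^mK^3\le m^{15m}$ for $m\ge2$. ∎

## 4 Further Lower Bound Proofs

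### 4.1 Strong Converse

*Proof of Theorem 2.* Use the instances (5) and the multiset $W^*$ from the proof of Theorem 1. The bound $\varepsilon\le\delta$ proved there did not use the assumption $\delta\le1/36$. By (4), we can fix $a$ with $\mathbb EN_{S_a}(W^*)\le(9mn)^m/q$. We drop $a$ from the notation.

Modify the experiment of Subsection 3.2. After the batch numbers are chosen, draw the messages of a batch with members $J\subseteq[k]$ from the pointwise minimum of $P_J*D$ and $Q_J*D$. This minimum has mass at least $1-\delta$.

We obtain a measure on outputs of mass at least $(1-\delta)^{2m}$. It is dominated by both $\mathcal X_1$ and $\mathcal X_{-1}$, and its marginal on multisets of messages is dominated by the law of $W^*$. Let $R=\sum_f\cos\phi(f)$, summed over the sets $f$ that carry a bundle in $S$. For every $V>0$,
$$(1-\delta)^{2m}\le\Pr[N_S(W^*)>V]+\sum_{s=\pm1}\Pr_{\mathcal X_s}[sR\le0,\;N_S(W)\le V].$$

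The events $Y_i\in S$ are independent and have probability at least $1/2$. On each of them, $b_i=(q-1)/(q+1)\ge1/3$. By Hoeffding's inequality, $Z_S\ge k/12$ except with probability $e^{-k/8}$.

Given the layout, $sR$ has mean $2^{-m}Z_S$ and variance at most $K^2N_S(W)$, by (8) and Lemma 4. The inequalities of Markov and Chebyshev now give
$$(1-\delta)^{2m}\le\frac{(9mn)^m}{qV}+2e^{-k/8}+\frac{288\cdot4^mK^2V}{k^2}.$$
With $V=n^{1+m/2}/\sqrt q$, the right side is $O_m\big(\sqrt{n^{m-2}/q}+e^{-n/8}\big)=o(1)$. ∎

### 4.2 Public Coins

We use the masking reduction of Balle et al. [2] in both directions. For a private-coin protocol, let $\bar{\mathcal S}_z$ be the transcript on a uniform input vector with sum $z$. The *average leakage* is
$$\bar\delta=\mathbb E_X\,\mathrm{SD}(\mathcal S_X,\bar{\mathcal S}_{\Sigma X}),\qquad X\text{ uniform in }\mathbb G^n.$$

**Observation 2.** *Let $U$ be uniform in $\mathbb G^n$, and consider the pair consisting of $U$ and a sample from $\mathcal S_{\mathbf x-U}$. For two inputs $\mathbf x$ with equal sums, the laws of this pair are within $2\bar\delta$.*

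Indeed, replacing $\mathcal S_{\mathbf x-U}$ by $\bar{\mathcal S}_{\Sigma\mathbf x-\Sigma U}$ changes the law by $\bar\delta$, and the result depends only on $\Sigma\mathbf x$.

*Proof of Theorem 3.* Take a perfectly correct public-coin protocol with leakage $\delta$. Average over a uniform pair of inputs with equal sums. By convexity of statistical distance, some value of the public string gives a perfectly correct private-coin protocol with $\bar\delta\le\delta$.

Now let party $i$ choose a uniform $U_i$, send it as a specially marked message, and run this protocol on $x_i-U_i$. The result is a perfectly correct protocol with $m+1$ messages. Its leakage is at most $2\delta$ by Observation 2. Theorem 1 gives $\delta=\Omega_m(\Lambda_{m+1})$.

Conversely, let the public string be $U$, and let party $i$ send $m$ additive shares of $x_i-U_i$. By Observation 2 and Lemma 8 in Appendix A, the leakage is $O_m(\Lambda_{m+1})$. ∎

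### 4.3 Sums of Integers

Let $B_0$ and $B_1$ have the law $\mathrm{Bin}(t,1/2)$ conditioned on being even and odd, respectively.

**Lemma 7.** *If $C\sim\mathrm{Bin}(k,1/2)$ is independent of them, then $\mathrm{SD}(B_0+C,B_1+C)\le(t/k)^{t/2}$.*

*Proof.* Let $z$ be uniform in $\{0,1\}^{k+t}$, with Hamming weight $|z|$, and put $\chi_T(z)=(-1)^{\sum_{u\in T}z_u}$. The two laws are those of $|z|$ given $\chi_{[t]}=1$ and given $\chi_{[t]}=-1$. So their distance is the $L^1$ norm of $\mathbb E[\chi_{[t]}\mid|z|]$.

By symmetry, this conditional expectation is the average of the $\binom{k+t}t$ orthonormal functions $\chi_T$ with $|T|=t$. Its $L^2$ norm is $\binom{k+t}t^{-1/2}\le(t/k)^{t/2}$. ∎

*Proof of Theorem 4.* Take $t=m+1$ for the first bound and $t=2m$ for the second. In both cases $t\le q-1$. Put $n_0=m^{58m/(t-m)}$, which is an integer.

**Many parties.** Suppose that $n\ge n_0$. We show that $\delta\ge m^{-25m}\Lambda_m$, so we may assume $(2m+1)\delta\le1/36$.

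Let $k=\lfloor n/3\rfloor\ge n/4$. Let $A$ consist of the multiples $a$ of $t+1$ with $0\le a\le q-1-t$. Then $|A|=\lfloor q/(t+1)\rfloor\ge q/(6m)$. For $a\in A$ define an instance as follows.

- Every $P_{a,i}$ encodes $a+B_0$, and every $Q_{a,i}$ encodes $a+B_1$.
- Among $D_1,\dots,D_n$, there are $k$ that encode $a$, another $k$ that encode $q-1-a$, and another $k$ that encode a uniform bit. The rest encode zero.

With $\ell$ from Lemma 1(a), let $S_a$ be the set of bundles $y$ for which $\ell(y)-a$ is an even number in $[0,t]$. These sets are disjoint. In expectation over $\ell$ we have $P_{a,i}(S_a)\ge2/3$ and $Q_{a,i}(S_a)\le1/3$. So some fixed $\ell$ satisfies condition (i) of Lemma 2.

For condition (ii), add to the pool $k$ encodings of $q-1-a$ and $n-2k$ encodings of zero. The result is a union of $2m+1$ independent $n$-party transcripts. In each of them, the law of the sum does not depend on $a$. By Observation 1, this union is within $(2m+1)\delta$ of the union for $a=0$, which we take as $W^*$.

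To bound the gap, fix $J\subseteq[k]$. In each of $P_{a,J}*D$ and $Q_{a,J}*D$, set aside $|J|$ of the $k$ encodings of $a$ in $D$. What remains is an $n$-party transcript. Its sum is $k(q-1)+C$ plus $|J|$ independent copies of $B_0$ or of $B_1$, respectively. Replace these copies one at a time. Lemma 7 and Observation 1 show that the gap is at most $\delta+\eta$, where $\eta=k(t/k)^{t/2}$.

Since $t\le2m$, $k\ge n/4$ and $\Lambda_m\ge n^{1-m/2}$,
$$\eta\le(8m)^mn^{1-t/2}\le m^{4m}n^{-(t-m)/2}\Lambda_m\le m^{-25m}\Lambda_m.$$
On the other hand, Lemma 2 gives
$$\delta+\eta\ge\frac{m^{-22m}}{4\sqrt{6m}}\Lambda_m\ge m^{-24m}\Lambda_m.$$
Hence $\delta\ge m^{-25m}\Lambda_m$.

**Few parties.** Suppose that $n<n_0$, and run the same encoder with $n_0$ parties. Any two input vectors with equal sums are connected by at most $n_0$ moves, each of which changes two inputs and preserves their sum. To see this, transfer from a coordinate that is too large to one that is too small, until one of the two is correct.

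Each move changes the transcript by at most $\delta$, since the two parties can be placed in a set of $n$ parties. So the leakage with $n_0$ parties is at most $n_0\delta$.

The argument above used correctness only through the map $\ell$, which is still available. Thus
$$n_0\delta\ge m^{-25m}\min\Big\{1,\sqrt{q/n_0^{m-2}}\Big\}\ge m^{-25m}n_0^{1-m/2}\Lambda_m.$$
This gives $\delta\ge m^{-54m}\Lambda_m$ for $t=2m$. For $t=m+1$ it gives $\delta\ge m^{-25m-29m^2}\Lambda_m\ge m^{-42m^2}\Lambda_m$. ∎

## 5 Conclusion and Open Questions

For every fixed number of messages, split and mix has the least leakage of any protocol covered by Theorem 1, up to a constant factor. This determines the number of messages for polynomial group size and inverse-polynomial leakage, apart from the boundary cases excluded in Corollary 1(a).

The factor $m^{-23m}$ was not optimized, and it is too small to give useful numbers for practical values of $n$. It also prevents us from determining the leading constant in the number of messages when $m\ge n^{\Omega(1)}$. What is the right dependence on $m$?

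For integer sums, a gap of one message remains between Theorem 4 and split and mix modulo $nq$. We also do not know whether Theorem 1 holds for protocols that have both party-dependent encoders and constant error.

## Appendix A. Proof of Proposition 1

The reduction to orbits of random permutations below is due to Balle et al. [2].

**Lemma 8.** *Let $d\ge2$ and $\rho=4q(e/n)^{d-1}\le1$. Then split and mix with $d$ shares has average leakage at most $\sqrt\rho/2$.*

*Proof.* Arrange the shares in an $n\times d$ array and shuffle each column separately. The transcript is a function of the shuffled array. Given the uniform input $X$, this array is one of the $q^{dn-1}$ arrays with total $\Sigma X$. By Cauchy–Schwarz,
$$2\bar\delta\le\sqrt{q^{dn-1}p-1},$$
where $p$ is the probability that two independent executions on the same $X$ give the same shuffled array.

The first execution's array $Y$ is uniform. A collision means that the second array equals $(Y_{\pi_j(i),j})_{i,j}$, for independent uniform permutations $\pi_1,\dots,\pi_d$. This has probability $q^{-(d-1)n}$ if that array has the same row sums as $Y$, and zero otherwise.

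The difference of the row sums is a homomorphism in $Y$. Its image consists of the vectors that sum to zero on each orbit of $\langle\pi_1,\dots,\pi_d\rangle$. If there are $c$ orbits, the difference therefore vanishes with probability $q^{c-n}$. Hence $q^{dn-1}p=\mathbb Eq^{c-1}$.

Now $q^c$ counts the $q$-colorings of $[n]$ preserved by all the permutations, so
$$\mathbb Eq^c=\sum_{r=1}^n\binom qr\sum_{\substack{a_1+\dots+a_r=n\\a_i\ge1}}\binom n{a_1,\dots,a_r}^{1-d}.$$
Put $L_r=n!/(n-r+1)!\ge(n/e)^{r-1}$. Every multinomial coefficient here is at least $L_r$.

We also have $\sum_{a=1}^sa!\,(s+1-a)!\le4\,s!$, since the end terms equal $s!$ and the others are at most $2(s-1)!$. Applying this $r-1$ times shows that the reciprocals of the multinomial coefficients sum to at most $4^{r-1}/L_r$. So the inner sum is at most $4^{r-1}L_r^{1-d}$, and
$$\mathbb Eq^{c-1}\le\sum_{r\ge1}\frac{\rho^{r-1}}{r!}\le1+\rho.\qquad∎$$

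*Proof of Proposition 1.* Take $d=m-1$. The claimed bound is $\sqrt\rho$, which is trivial if $\rho>1$. Otherwise, regard each party's last share as its mask $U_i$, and apply Observation 2 and Lemma 8. ∎

## Appendix B. Proof of Corollary 1

(a) If $m=\lceil\alpha+2\beta\rceil+2$, then $m\ge3$ and $(m-2-\alpha)/2>\beta$. By Proposition 1, split and mix is $\sigma$-secure for large $n$.

If $m=\lceil\alpha+2\beta\rceil+1$, then $(m-2-\alpha)/2<\beta$. Since $\beta>0$, Theorem 1 rules out $\sigma$-security for large $n$. Padding rules out all smaller $m$.

(b) Proposition 1 gives
$$m^*\le2+\left\lceil\frac{2\sigma+2+\log q}{\log(n/e)}\right\rceil.$$
This is the required upper bound, and it shows that $m:=\max\{2,m^*\}$ is $n^{o(1)}$.

If $\Lambda_m<1$, Theorem 1 gives $2\sigma+\log q\le m\log n+46m\log m$. If $\Lambda_m=1$, it gives $\sigma\le23m\log m$. In that case we also use the first bound in (2), which holds over every finite abelian group [7]. Since $\sigma\ge1$, it gives $q^{n-1}\le2n^{nm}$.

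In both cases $2\sigma+\log q\le(1+o(1))\,m\log n$. In particular $m\to\infty$, so $m=m^*$ for large $n$, and the lower bound follows. ∎
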